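Claude

*Autonomous unpublished manuscript*

Statistics

# Minimax prediction in a spatial functional linear regression model with derivatives: the role of the order of mixing

*Prédiction minimax en régression linéaire fonctionnelle spatiale avec dérivées : le rôle de l'ordre du mélange*

**ABSTRACT**

At each site of $\mathbb Z^d$, a scalar response depends linearly on a random curve and on its derivative. The field is observed on a cube of side $n$, and the regression is to be predicted at an adjacent site. We assume bounded and identically distributed observations, source conditions and geometrically decaying covariance eigenvalues. The strong mixing coefficient between one site and $k$ others at distance $t$ is $O(t^{-\theta})$, with $\theta\ne d$. We determine the minimax risk up to constants for every $k$. When $\theta>d$, its order is $n^{-d\theta/(2\theta+d)}$ for $k=1$, $n^{-\theta/3}+n^{-d\theta/(\theta+d)}$ for $2\le k<\infty$, and $n^{-d\theta/(\theta+d)}$ for $k=\infty$, whereas the total slope is estimated at the last rate for all $k$. This gap between prediction and estimation disappears for strictly stationary fields.

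**RÉSUMÉ**

Nous déterminons, à des constantes près, le risque minimax de prédiction en un site voisin de la fenêtre d'observation. Les données sont bornées, de même loi et polynomialement mélangeantes d'exposant $\theta\neq d$, sous des conditions de source et de décroissance géométrique des valeurs propres. La vitesse dépend du nombre de sites que contrôle le coefficient de mélange.

## Version française abrégée

Dans le modèle (1), notons $b$ la pente totale et supposons $\alpha_{1,k}(t)\le At^{-\theta}$, avec $\theta\ne d$. Sous les Hypothèses 3.1–3.4, le risque minimax de prédiction en tout site de $\mathcal I_{n+1}\setminus\mathcal I_n$ est d'ordre $n^{-a_k}$ (Théorème 3.1). Celui de l'estimation de $b$ est d'ordre $n^{-\bar a_k}$, comme celui de la prédiction pour un champ strictement stationnaire (Théorème 3.2). Ces exposants figurent dans le tableau de la Section 3. On a toujours $a_1<\bar a_1$ et $a_1<d/2$ : la convergence des opérateurs de covariance empiriques ne suffit donc pas pour prédire à la vitesse $n^{-d/2}$.

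## 1. Introduction

Mas and Pumo [10] added the derivative of the explanatory curve to the functional linear model, and asked whether their prediction rate is optimal. Bouka, Dabo-Niang and Nkiet [2] studied the spatial version

$$Y_{\mathbf i}=\langle\beta,X_{\mathbf i}\rangle_E+\langle\gamma,X'_{\mathbf i}\rangle_F+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^d,\quad d\ge2.\tag{1}$$

Here $F=L^2[0,1]$, and $E$ is the Sobolev space with inner product $\int fg+\int f'g'$. The data are collected on $\mathcal I_n=\{1,\dots,n\}^d$. The target is $Y^*_{\mathbf j}=Y_{\mathbf j}-\epsilon_{\mathbf j}$ at a non-visited site $\mathbf j\in\mathcal I_{n+1}\setminus\mathcal I_n$, where $X_{\mathbf j}$ is known. For two regularization sequences $\phi_n,\psi_n\to0$, the mean squared prediction error is stated in [2] to be

$$O\Big(\frac{\psi_n^2}{\phi_n^2}\Big)+O\Big(\frac{(\log n)^2}{\phi_n^2\psi_n^2n^d}\Big),\tag{2}$$

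which is at best $n^{-d/2+o(1)}$. The same terms appear in [4] for a model with a trend. A spline estimator without the derivative term is studied in [3], at sites whose distance to the window tends to infinity.

In [2], the bound (2) is deduced from the convergence of the empirical covariance operators, by analogy with independent data. That convergence involves the sites only two at a time. The prediction error, however, involves $X_{\mathbf j}$ jointly with the whole sample. We ask how many sites a mixing condition must control for such a deduction to be possible, and what the best rate is in each case.

We answer both questions under the assumptions of [2], with bounded noise and any mixing exponent $\theta\ne d$.

- With the coefficient $\alpha_{1,\infty}$ of [2], the exact rate is $n^{-d\theta/(\theta+d)}$. It is faster than (2) throughout the range $\theta\ge d+1$ considered there.
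- With pairwise mixing, no predictor reaches $n^{-d/2}$, however large $\theta$ is.
- All finite orders $k\ge2$ share one rate, which is slower than the rate for $k=\infty$ exactly when $\theta<2d$.
- Under strict stationarity, prediction and estimation have the same rate for every $k$.

The upper bounds use a new predictor. The one in [2] can be inconsistent for every choice of sequences that makes (2) tend to zero (Proposition 3.2).

The closest results outside this model are the upper bounds for kernel ridge regression from identically distributed mixing sequences [13], [14]. They concern a test point independent of the sample, which corresponds to our estimation risk. For $d=1$, the exponent $\theta/(\theta+1)$ also appears in the maximal inequalities of [7]. We know of no earlier minimax result for a test point that belongs to the field and is controlled by a mixing coefficient of finite order.

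Section 2 defines the estimator and the predictors. The assumptions and results are in Section 3, and the proofs in Section 4.

## 2. Estimation and prediction

Inner products and norms without a subscript are those of $E$ or of $\mathbb R\times E$. We write $(u\otimes v)f=\langle u,f\rangle v$, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Let $D:E\to F$ be differentiation and $G=D^*D$, so that $0\le G\le I$. The covariance operators of $X_{\mathbf i}$ and $X'_{\mathbf i}$ are $\Gamma$ and $\Gamma''=D\Gamma D^*$, and $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle$. Since

$$Y^*_{\mathbf i}=\langle b,X_{\mathbf i}\rangle,\qquad b=\beta+D^*\gamma,$$

the data depend on $(\beta,\gamma)$ only through the total slope $b$. This is the parameter we estimate.

Put $m=\lfloor n/2\rfloor$ and $\tau=\exp(-\sqrt{\log n})$. For a cube $Q\subset\mathbb Z^d$ of side $m$ and $\mu>0$, let

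$$\Gamma_Q=m^{-d}\sum_{\mathbf i\in Q}X_{\mathbf i}\otimes X_{\mathbf i},\qquad \Delta_Q=m^{-d}\sum_{\mathbf i\in Q}Y_{\mathbf i}X_{\mathbf i},$$

$$H_Q=\Gamma_Q+G\Gamma_QG+\tau I,\qquad \hat b_{Q,\mu}=(\Gamma_Q+\mu H_Q^{-1})^{-1}\Delta_Q .$$

With the constants $M,R$ of Section 3, set $M_1=2M^2+1$ and $R_0=R\sqrt{2M_1}$. Given $\rho\in(0,1]$, let $\Lambda=\{2^l\rho:l\ge0\}$. Let $\hat\mu$ be the smallest $\mu\in\Lambda$ with $\|\hat b_{Q,\mu}\|\le2R_0$, and put $\hat b_Q=\hat b_{Q,\hat\mu}$. The estimator and the two predictors are

$$\hat b=\hat b_{\mathcal I_m},\qquad \hat Y_{\mathbf j}=\langle\hat b,X_{\mathbf j}\rangle,\qquad \bar Y_{\mathbf j}=m^{-d}\sum_{\mathbf s\in\mathcal I_m}\langle\hat b_{\mathcal I_m+\mathbf s},X_{\mathbf j}\rangle .$$

## 3. Assumptions and results

Fix positive constants $M,R,K,A,\theta$, a number $r\in(0,1)$ and an order $k\in\{1,2,\dots,\infty\}$. Write $Z_{\mathbf i}=(Y_{\mathbf i},X_{\mathbf i})$ and $\mathcal F_S=\sigma(Z_{\mathbf i}:\mathbf i\in S)$. Distances on $\mathbb Z^d$ refer to the maximum norm, and $\alpha(\mathcal U,\mathcal V)=\sup_{U\in\mathcal U,V\in\mathcal V}|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|$.

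**Assumption 3.1.** Every $(X_{\mathbf i},\epsilon_{\mathbf i})$ has the law of one pair $(X,\epsilon)$ of independent centered variables, with $\|X\|\le M$ and $|\epsilon|\le M$.

**Assumption 3.2.** The operators $\Gamma$ and $\Gamma''$ are injective, $b\ne0$, $\|\Gamma^{-1/2}\beta\|\le R$ and $\|(\Gamma'')^{-1/2}\gamma\|_F\le R$.

**Assumption 3.3.** The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Gamma$ satisfy $\lambda_l\le Kr^l$.

**Assumption 3.4.** For every integer $t\ge1$,

$$\alpha_{1,k}(t):=\sup\{\alpha(\mathcal F_{\{\mathbf i\}},\mathcal F_S):\ \mathbf i\in\mathbb Z^d,\ |S|\le k,\ \operatorname{dist}(\mathbf i,S)\ge t\}\le At^{-\theta}.$$

For $k=\infty$ these are the hypotheses of [2, Corollary 3.2] with explicit constants, except that the noise is bounded and $\theta$ is not restricted to $[d+1,\infty)$. Curve and noise are required to be independent at each site. Stationarity is mentioned in a proof of [2] but is not among its hypotheses, so we treat both cases.

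Let $\mathcal P_k$ be the class of models (1) satisfying Assumptions 3.1–3.4, and $\mathcal S_k$ the subclass of strictly stationary models. For a class $\mathcal P$, define

$$\mathcal R_n(\mathcal P,\mathbf j)=\inf_{\tilde Y}\sup_{\mathcal P}\mathbb E(\tilde Y-Y_{\mathbf j}^*)^2,\qquad \mathcal E_n(\mathcal P)=\inf_{\tilde b}\sup_{\mathcal P}\mathbb E\|\tilde b-b\|_\Gamma^2 .$$

The infima run over all measurable functions of $(Z_{\mathbf i})_{\mathbf i\in\mathcal I_n}$ and, for $\tilde Y$, of $X_{\mathbf j}$. The rates involve the following exponents.

| | $k=1$ | $2\le k<\infty$ | $k=\infty$ |
|---|---|---|---|
| $a_k$ | $\min\{\frac\theta3,\frac{d\theta}{2\theta+d}\}$ | $\min\{\frac\theta3,\frac{d\theta}{\theta+d}\}$ | $\frac{d\theta}{\theta+d}$ |
| $\bar a_k$ | $\min\{\frac\theta2,\frac{d\theta}{\theta+d}\}$ | $\min\{\frac\theta2,\frac{d\theta}{\theta+d}\}$ | $\frac{d\theta}{\theta+d}$ |

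All bounds hold for large $n$, uniformly in $\mathbf j\in\mathcal I_{n+1}\setminus\mathcal I_n$. The constants $c,C$ and those implicit in $\asymp$ depend only on $d,k,\theta,M,R,K,A,r$.

**Theorem 3.1.** *If $\theta\ne d$, then*

$$\mathcal R_n(\mathcal P_k,\mathbf j)\asymp n^{-a_k}.$$

*The rate is attained by $\hat Y_{\mathbf j}$ with $\rho=n^{-a_k}$. The lower bound remains true when the $\epsilon_{\mathbf i}$ are required to be i.i.d. and independent of the whole field $(X_{\mathbf i})$.*

**Theorem 3.2.** *If $\theta\ne d$, then*

$$\mathcal E_n(\mathcal P_k)\asymp\mathcal E_n(\mathcal S_k)\asymp\mathcal R_n(\mathcal S_k,\mathbf j)\asymp n^{-\bar a_k}.$$

*With $\rho=n^{-\bar a_k}$, the estimation rate is attained by $\hat b$. The prediction rate is attained by $\bar Y_{\mathbf j}$ if $k<\infty$, and by $\hat Y_{\mathbf j}$ if $k=\infty$.*

Thus prediction is polynomially harder than estimation when $k=1$, and when $2\le k<\infty$ and $\theta<2d$. The lower bounds of Theorem 3.2 use noise that is independent of the curve at each site only. We do not claim them for a noise field independent of all the curves.

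The bound (2) is a statement about a fixed model. The exponent $a_k$ cannot be improved in that sense either.

**Theorem 3.3.** *Let $\theta>0$, $0<\varepsilon_n\to0$ and $\mathbf j_n\in\mathcal I_{n+1}\setminus\mathcal I_n$. There is one law for the field $(X_{\mathbf i},\epsilon_{\mathbf i})$, with i.i.d. noise independent of the curves, such that for every sequence of predictors $\tilde Y_n$ some $(\beta,\gamma)$ gives a model in $\mathcal P_k$ with*

$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}n^{a_k}\,\mathbb E(\tilde Y_n-Y^*_{\mathbf j_n})^2=\infty .$$

**Corollary 3.1.** *Let $\theta\ne d$ and $\mathbf j_n\in\mathcal I_{n+1}\setminus\mathcal I_n$. Predictors whose risk at $\mathbf j_n$ is $O(n^{-d/2+\varepsilon})$, for every $\varepsilon>0$ and every model in $\mathcal P_k$, exist exactly in two cases: $2\le k<\infty$ with $\theta\ge3d/2$, and $k=\infty$ with $\theta>d$.*

In contrast, the empirical covariance operators already have mean squared error $O(n^{-d})$ on $\mathcal P_1$ when $\theta>d$ (Lemma 4.1).

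The rate for finite $k\ge 2$ also applies to mixing conditions with a polynomial weight on the sizes of the sets, of the type used in [15].

**Corollary 3.2.** *Let $\theta\ne d$ and $\kappa\ge2$. Replace Assumption 3.4 by*

$$\alpha(\mathcal F_S,\mathcal F_{S'})\le A(|S|+|S'|)^\kappa\operatorname{dist}(S,S')^{-\theta}$$

*for all finite disjoint $S,S'$. Then the minimax prediction risk is of order $n^{-a_2}$, with constants that may depend on $\kappa$.*

For $\theta>d$, the rates of Theorem 3.1 require both terms of (1). Either term alone can be predicted polynomially faster.

**Proposition 3.1.** *Let $\theta>d$. On the subclass of $\mathcal P_k$ where $\gamma=0$, and on the subclass where $\beta=0$, the minimax prediction risk is at most $Cn^{-a_k^0}\log n$, where*

$$a_1^0=\frac{2d\theta}{3\theta+d},\qquad a_k^0=\min\Big\{\frac\theta2,\frac{2d\theta}{2\theta+d}\Big\}\ \ (2\le k<\infty),\qquad a_\infty^0=\frac{2d\theta}{2\theta+d}.$$

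*In each case $a_k^0>a_k$.*

Finally, the predictor of [2] can count the signal twice, once through each term of (1).

**Proposition 3.2.** *There is an i.i.d. model in $\mathcal P_\infty$ in which, whenever $\psi_n\to0$ and $\psi_n/\phi_n\to0$, the predictor of [2] equals $(2+o(1))Y_{\mathbf j}^*$ almost surely. Its risk does not tend to zero, so (2) fails for it whenever (2) tends to zero.*

## 4. Proofs

We use two published facts.

**(F1)** [8, Lemma 2.2]. If $U,V$ take values in a separable Hilbert space and have norms bounded by $u,v$, then $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le15\,uv\,\alpha(\sigma(U),\sigma(V))$.

**(F2)** [5, Theorem 5.1]. If the $\sigma$-algebras $\mathcal U_l\vee\mathcal V_l$, $l\ge1$, are independent, then $\alpha(\bigvee_l\mathcal U_l,\bigvee_l\mathcal V_l)\le\sum_l\alpha(\mathcal U_l,\mathcal V_l)$.

The upper bounds use regularized operator norms as in [6], and a telescoping argument of the kind developed in [12]. The lower bounds build on three known devices: a rarely visited design point [9], repeated observations [11], and the large probability that pairwise independent bits can all vanish [1].

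### 4.1. Upper bounds

Let $\rho=n^{-a}$ with $0<a<\min(d,\theta)$. All our choices of $\rho$ have this form. Put

$$H=\Gamma+G\Gamma G+\tau I,\qquad B_\mu=(\Gamma+\mu H^{-1})^{-1},\qquad \tilde\Gamma=H^{1/2}\Gamma H^{1/2},\qquad w=H^{-1/2}b .$$

Then $\tau I\le H\le M_1I$, $B_\mu\le H/\mu$ and $\Gamma\le B_\mu^{-1}$, and $B_\mu$ decreases with $\mu$. By Assumption 3.2, for every $f\in E$,

$$|\langle b,f\rangle|\le R\|f\|_\Gamma+R\|Gf\|_\Gamma\le\sqrt2R\,\langle Hf,f\rangle^{1/2},$$

so $\|w\|\le\sqrt2R$. Since $B_\mu=H^{1/2}(\tilde\Gamma+\mu I)^{-1}H^{1/2}$, it follows that

$$\|b\|\le R_0,\qquad\|B_\mu\Gamma b\|\le R_0,\qquad \|B_\mu H^{-1}b\|\le R_0/\mu.\tag{3}$$

Define $\Phi(x)=\sum_{\mu\in\Lambda}\mu\langle B_\mu H^{-1}b,x\rangle^2$. Because $\sum_{\mu\in\Lambda}\mu s/(s+\mu)^2\le4$ for all $s\ge0$, we have

$$\mathbb E\Phi(X)=\sum_{\mu\in\Lambda}\mu\langle\tilde\Gamma(\tilde\Gamma+\mu I)^{-2}w,w\rangle\le8R^2,\qquad \sup_{\|x\|\le M}\Phi(x)\le C/\rho .\tag{4}$$

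For a cube $Q$ of side $m$, consider the operators from $\mathbb R\times E$ to $E$ given by

$$z_{\mathbf i}=Z_{\mathbf i}\otimes X_{\mathbf i}-\mathbb E(Z_{\mathbf i}\otimes X_{\mathbf i}),\qquad T=m^{-d}\sum_{\mathbf i\in Q}z_{\mathbf i}.$$

Thus $T(1,-f)=\Delta_Q-\Gamma_Qf-\Gamma(b-f)$ and $T(0,f)=(\Gamma_Q-\Gamma)f$. Set

$$V(\mu)=n^{-d}\mu^{-d/\theta}\ \text{ if }\theta>d,\qquad V(\mu)=n^{-\theta}\mu^{-1}\ \text{ if }\theta<d .$$

**Lemma 4.1.** *Let $\theta\ne d$. On $\mathcal P_1$, for all $\mu\in\Lambda$,*

$$\mathbb E\|T\|_2^2\le Cn^{-\min(d,\theta)},\qquad\mathbb E\|B_\mu^{1/2}T\|_2^2\le CV(\mu).$$

*On $\mathcal P_\infty$ with $\theta<d$, we also have $\mathbb E\|T\|_2\le Cn^{-d\theta/(\theta+d)}$.*

**Proof.** For a bounded operator $S\neq0$ on $E$, put $u=\|S\|_\infty^2$ and $v=\mathbb E\|SX\|^2\le M^2u$. For sites $\mathbf i,\mathbf i'$ at distance $t$, the Cauchy–Schwarz inequality and (F1) give

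$$|\mathbb E\langle Sz_{\mathbf i},Sz_{\mathbf i'}\rangle_2|\le C\min\{v,u(1+t)^{-\theta}\}.$$

At most $C(1+t)^{d-1}$ sites lie at distance $t$ from a given one. Summing over $t<m$, and splitting the sum at $(M^2u/v)^{1/\theta}$ when $\theta>d$, we get

$$\mathbb E\|ST\|_2^2\le Cn^{-d}v^{1-d/\theta}u^{d/\theta}\ \ (\theta>d),\qquad \mathbb E\|ST\|_2^2\le Cn^{-\theta}u\ \ (\theta<d).\tag{5}$$

The choice $S=I$ gives the first claim. The choice $S=B_\mu^{1/2}$ gives the second when $\theta<d$.

Let $\theta>d$. The operator $B_\mu-(\tau/\mu)I$ is compact and self-adjoint. Let $\nu_1\ge\nu_2\ge\cdots$ be the finitely many eigenvalues of $B_\mu$ above $2\tau/\mu$, with orthonormal eigenvectors $f_l$. Let $\Pi$ be the projection on the orthogonal complement of these vectors.

By Weyl's inequality, the $l$-th eigenvalue of $\Gamma+G\Gamma G$ is at most $2Kr^{l/2}$. Since $B_\mu\le H/\mu$, the min–max principle gives $\nu_l\le(2Kr^{l/2}+\tau)/\mu$, and hence $\nu_l\le4Kr^{l/2}/\mu$.

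For $S=\nu_l^{1/2}f_l\otimes f_l$ we have $u=\nu_l$, and $v\le1$ because $\Gamma\le B_\mu^{-1}$. For $S=\Pi B_\mu^{1/2}$ we have $u\le2\tau/\mu$ and

$$v\le\operatorname{tr}(B_\mu\Gamma)\le\sum_l\frac{\lambda_l}{\lambda_l+\mu/M_1}\le C\log n .$$

Adding (5) over these orthogonal pieces yields

$$\mathbb E\|B_\mu^{1/2}T\|_2^2\le CV(\mu)\Big\{\sum_lr^{ld/(2\theta)}+\tau^{d/\theta}\log n\Big\}\le CV(\mu).$$

For the last claim, put $\rho_*=n^{-d\theta/(\theta+d)}$, $L=\lceil\rho_*^{-1/\theta}\rceil$ and $g(T)=T/\max(\|T\|_2,\rho_*)$. This is the projection of $T/\rho_*$ on the Hilbert–Schmidt unit ball, so $g$ is bounded by $1$ and $\rho_*^{-1}$-Lipschitz. Moreover $\|T\|_2\le\rho_*+\langle g(T),T\rangle_2$.

Fix $\mathbf i\in Q$. Let $T_t$ be the part of the sum $T$ coming from sites at distance at least $t$ from $\mathbf i$. Then

$$g(T)=g(T_L)+\sum_{t=0}^{L-1}\{g(T_t)-g(T_{t+1})\}.$$

The $t$-th difference depends only on sites at distance at least $t$ from $\mathbf i$, and its norm is at most $C(1+t)^{d-1}/(n^d\rho_*)$. As $z_{\mathbf i}$ is centered and bounded, (F1) gives

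$$\mathbb E\langle g(T),z_{\mathbf i}\rangle_2\le CL^{-\theta}+\frac{CL^{d-\theta}}{n^d\rho_*}\le C\rho_* .$$

Averaging over $\mathbf i\in Q$ completes the proof. □

The next lemma is deterministic. It bounds the error at any point by a polynomial of degree two in the $z_{\mathbf i}$, which is why $k=2$ does as well as any larger finite order.

**Lemma 4.2.** *Let $h=\hat b_Q-b$. For $\|x\|\le M$ we have $\langle h,x\rangle^2\le C\Psi(x)$, where*

$$\Psi(x)=\rho\,\Phi(x)+\|B_\rho^{1/2}T\|_2^2\,\Phi(x)+\sum_{\mu\in\Lambda}\|T^*B_\mu x\|^2+\tau^{-4}\|T\|_2^2 .\tag{6}$$

*Furthermore,*

$$\|h\|_\Gamma^2\le\langle B_\rho^{-1}h,h\rangle\le C\big\{\rho+\min(\|T\|_2,\|B_\rho^{1/2}T\|_2^2)+\tau^{-4}\|T\|_2^2\big\}.\tag{7}$$

**Proof.** We have $\|h\|\le3R_0$ and $\|B_\rho^{-1}\|_\infty\le M^2+\rho/\tau\le C$. Both claims therefore hold if $\|T\|_2>\tau^2/(8M_1)$. Assume the opposite inequality.

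Put $U=H^{-1}-H_Q^{-1}$. Then $\|U\|_\infty\le2\tau^{-2}\|T\|_2$, so $\|\mu B_\mu U\|_\infty\le1/4$. The equation defining $f=\hat b_{Q,\mu}$ can be rewritten as

$$f=B_\mu\Gamma b+B_\mu T(1,-f)+\mu B_\mu Uf.\tag{8}$$

Suppose that $\hat\mu>\rho$, and take $\mu=\hat\mu/2$. Then $\|f\|>2R_0$. By (3) and (8), $\|B_\mu T(1,-f)\|\ge\|f\|/4$, and thus $\|B_\mu T\|_2\ge c$. Since $\|B_\mu\|_\infty\le M_1/\mu$ and $B_\mu\le B_\rho$, we conclude that

$$\hat\mu=\rho\qquad\text{or}\qquad\hat\mu\le C\min(\|T\|_2,\|B_\rho^{1/2}T\|_2^2).\tag{9}$$

Now take $\mu=\hat\mu$ in (8), and write $B=B_{\hat\mu}$. This gives

$$h=-\hat\mu BH^{-1}b+BT(1,-\hat b_Q)+\hat\mu BU\hat b_Q=:h_1+h_2+h_3 .$$

The three terms satisfy

$$\langle h_1,x\rangle^2\le\hat\mu\,\Phi(x),\qquad\langle h_2,x\rangle^2\le C\|T^*Bx\|^2,\qquad\langle h_3,x\rangle^2\le C\tau^{-4}\|T\|_2^2 .$$

Together with (9), this proves the first claim.

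For (7), recall that $\Gamma\le B_\rho^{-1}\le B^{-1}$. From $B\le H/\hat\mu$ we get $\langle B^{-1}h_1,h_1\rangle+\langle B^{-1}h_3,h_3\rangle\le C\hat\mu$. Next,

$$\langle B^{-1}h_2,h_2\rangle=\|B^{1/2}T(1,-\hat b_Q)\|^2=\langle T(1,-\hat b_Q),h_2\rangle .$$

The middle expression is at most $C\|B_\rho^{1/2}T\|_2^2$. The last one is at most $C\|T\|_2$, because $\|h_2\|\le4R_0$ by (8). Applying (9) again gives (7). □

**Upper bounds in Theorems 3.1 and 3.2.** Take $Q=\mathcal I_m$, whose distance to $\mathbf j$ exceeds $n/2$. By Lemma 4.1, $\tau^{-4}\mathbb E\|T\|_2^2\le C\rho$.

*Estimation.* Let $\rho=n^{-\bar a_k}$. Then $V(\rho)=\rho$, except when $k=\infty$ and $\theta<d$. In that case $\mathbb E\|T\|_2\le C\rho$. So (7) gives, in all cases,

$$\mathbb E\|h\|_\Gamma^2\le\mathbb E\langle B_\rho^{-1}h,h\rangle\le C\rho.\tag{10}$$

*Prediction for $k=\infty$.* Write $\langle h,X_{\mathbf j}\rangle^2=\langle h\otimes h,X_{\mathbf j}\otimes X_{\mathbf j}\rangle_2$. By (F1), its mean is at most $\mathbb E\|h\|_\Gamma^2+Cn^{-\theta}\le C\rho$.

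*Prediction for $k=1$.* For $\|x\|\le M$ we have $\|T^*B_\mu x\|^2\le C\mu^{-1}\|B_\rho^{1/2}T\|_2^2$. With (4), this gives

$$\mathbb E\Psi(X_{\mathbf j})\le C\{\rho+V(\rho)/\rho\}.\tag{11}$$

For $\rho=n^{-a_1}$ we have $V(\rho)=\rho^2$, so the risk is at most $C\rho$.

*Prediction for $2\le k<\infty$.* Let $\tilde X$ be a copy of $X$ independent of the field. Since $B_\mu\Gamma B_\mu\le B_\mu$, we have $\mathbb E\|T^*B_\mu\tilde X\|^2\le CV(\mu)$. Also $\sum_{\mu\in\Lambda}V(\mu)\le CV(\rho)$. Hence (4) gives $\mathbb E\Psi(\tilde X)\le C\{\rho+V(\rho)\}$.

The first and last terms of (6) have the same mean at $X_{\mathbf j}$ as at $\tilde X$. The sum of the other two is the average over $\mathbf i,\mathbf i'\in Q$ of

$$\Phi(x)\,\langle B_\rho z_{\mathbf i},z_{\mathbf i'}\rangle_2+\sum_{\mu\in\Lambda}\langle B_\mu x\otimes B_\mu x,\ z_{\mathbf i}z_{\mathbf i'}^*\rangle_2 .$$

Each product pairs a function of $x$ with a function of $(Z_{\mathbf i},Z_{\mathbf i'})$. In the first product, both factors are bounded by $C/\rho$. In the product indexed by $\mu$, their norms are at most $C\mu^{-2}$ and $C$. By (F1) and the bound on $\alpha_{1,2}$,

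$$\mathbb E\Psi(X_{\mathbf j})\le C\{\rho+V(\rho)+n^{-\theta}\rho^{-2}\}.\tag{12}$$

For $\rho=n^{-a_k}$ we have $V(\rho)\le\rho$ and $n^{-\theta}\le\rho^3$, as required.

*Prediction for stationary fields, $k<\infty$.* Let $\rho=n^{-\bar a_k}$. Let $T'$ be the operator $T$ of the cube $Q'=\mathbf j-\mathcal I_m$. By convexity and stationarity,

$$\mathbb E(\bar Y_{\mathbf j}-Y_{\mathbf j}^*)^2\le m^{-d}\sum_{\mathbf s\in\mathcal I_m}\mathbb E\langle h,X_{\mathbf j-\mathbf s}\rangle^2=\mathbb E\|h\|_\Gamma^2+\mathbb E\langle T'(0,h),h\rangle .$$

Since $h$ is bounded, $\langle T'(0,h),h\rangle\le C\|B_\rho^{1/2}T'\|_2^2+\langle B_\rho^{-1}h,h\rangle$. Lemma 4.1 and (10) bound the risk by $C\rho$. □

### 4.2. Lower bounds

The derivative term allows $b$ to be of order one in a direction that $X$ seldom visits. We first construct the fields that record these visits.

A *marker field* is a field $(\chi_{\mathbf i})$ with values in $\{-1,0,1\}$ such that $\mathbb P(\chi_{\mathbf i}=1)=\mathbb P(\chi_{\mathbf i}=-1)=p/2$ for all $\mathbf i$, with some $p>0$. It has *free signs* if $\chi_{\mathbf i}=\eta_{\mathbf i}\zeta_{\mathbf i}$, where $\eta$ is $\{0,1\}$-valued and the $\zeta_{\mathbf i}$ are i.i.d. fair signs independent of $\eta$. In that case, by (F2), its mixing coefficients are at most those of $\eta$. Put

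$$\Omega_n=\{\chi_{\mathbf i}\ne1\text{ for all }\mathbf i\in\mathcal I_n\}.$$

**Lemma 4.3.** *Let $\theta,A'>0$. There is $c'>0$, depending only on $d,k,\theta,A'$, such that for large $n$ and every $\mathbf j\in\mathcal I_{n+1}\setminus\mathcal I_n$ the following marker fields exist, both with $\alpha_{1,k}(t)\le A't^{-\theta}$ for all $t\ge1$:*

*(i) a field with free signs such that $\mathbb P(\chi_{\mathbf j}\ne0,\Omega_n)\ge c'n^{-a_k}$;*

*(ii) a strictly stationary field such that $\mathbb P(\chi_{\mathbf j}\ne0,\Omega_n)$ and $p\,\mathbb P(\Omega_n)$ are at least $c'n^{-\bar a_k}$.*

**Proof.** We give one construction for each of the four exponents in the table. Below, $c_0\in(0,1)$ is small enough in terms of $d,k,\theta,A'$. Sites at which $\eta$ is not specified receive independent Bernoulli$(p)$ values. Note that the mixing coefficient between a single site and any $\sigma$-algebra is at most $p$.

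*Construction 1: exponent $d\theta/(2\theta+d)$, for $k=1$.* Put

$$L=\lfloor c_0n^{d/(2\theta+d)}\rfloor,\qquad s=\lceil(2n/L)^{d/2}\rceil+2,\qquad p=1/s,\qquad J=s(s-2).$$

Let $\eta^0$ be Bernoulli$(p)$, and define $\eta^1,\dots,\eta^J$ as follows.

- Given $\eta^0=1$, they all vanish with probability $1/2$. Otherwise they are i.i.d. Bernoulli$(2p)$.
- Given $\eta^0=0$, with probability $(J-1)/(s-1)^2$ they indicate a uniformly chosen subset of size $s-2$. Otherwise they are i.i.d. Bernoulli$(p)$.

Each of them has conditional mean $p$, so each is independent of $\eta^0$. The conditional covariance of two of them is $p^2$ given $\eta^0=1$. Given $\eta^0=0$, it is

$$-\frac{J-1}{(s-1)^2}\cdot\frac{p(1-p)}{J-1}=-\frac{p^3}{1-p}.$$

Their covariance is therefore $p^3-p^3=0$, and $\eta^0,\dots,\eta^J$ are pairwise independent.

Cut $\mathcal I_n$ into $\lceil n/L\rceil^d\le J$ boxes with sides at most $L$. Let $\eta$ equal $\eta^l$ on the $l$-th box, and let $\eta_{\mathbf j}=\eta^0$. Then $\alpha_{1,1}(t)\le p\mathbf 1_{t<L}$ and $pL^\theta\le c_0^{\theta+d/2}\le A'$. Moreover $\mathbb P(\chi_{\mathbf j}\ne0,\Omega_n)\ge p/2\ge c'n^{-d\theta/(2\theta+d)}$.

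*Construction 2: exponent $\theta/3$, for $k<\infty$.* Let $p=c_0n^{-\theta/3}$. Take $\eta_{\mathbf j}$ Bernoulli$(p)$ and an independent fair sign $\zeta$. Given these, let the $\eta_{\mathbf i}$, $\mathbf i\in\mathcal I_n$, be i.i.d. Bernoulli with parameter $p(1+\zeta\eta_{\mathbf j})$. Every site is Bernoulli$(p)$, and $\mathbb P(\chi_{\mathbf j}\ne0,\Omega_n)\ge p/2$.

Let $P_q$ be the i.i.d. Bernoulli$(q)$ law on $\ell$ sites. Its second derivative in $q$ has $\ell^1$ norm at most $4\ell^2$, so

$$\|\tfrac12(P_0+P_{2p})-P_p\|_{\ell^1}\le2\ell^2p^2.$$

This mixture is used only when $\eta_{\mathbf j}=1$. Hence the law of any $\ell$ sites is within $\ell^2p^3$ of $P_p$ in total variation. The mixing coefficient between two disjoint sets with $\ell$ sites in all is therefore at most $3\ell^2p^3$. It vanishes when their distance exceeds $n$. Taking $\ell=k+1$ gives the required bound.

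*Construction 3: exponent $d\theta/(\theta+d)$, for every $k$.* Put $L=\lfloor c_0n^{d/(\theta+d)}\rfloor$ and $p=(L/(3n))^d$. Then $pL^\theta\le A'$, and $p$ has order $n^{-d\theta/(\theta+d)}$.

For (i), cut $\mathcal I_n$ into at most $1/p$ boxes with sides at most $L$. Let $\eta$ be constant on each box, with independent Bernoulli$(p)$ values. Then $\alpha_{1,\infty}(t)\le p\mathbf 1_{t<L}$ and $\mathbb P(\chi_{\mathbf j}\ne0,\Omega_n)\ge p(1-p)^{1/p}\ge p/4$.

For (ii), partition $\mathbb Z^d$ by a uniformly shifted grid of cubes of side $L$. Let $\chi$ be constant on each cube, with i.i.d. values. Given the shift, $\chi_{\mathbf i}$ is independent of the sites at distance at least $L$, and its law does not depend on the shift. Hence $\alpha_{1,\infty}(t)\le p\mathbf 1_{t<L}$ again. At most $1/p$ cubes meet $\mathcal I_n$, so $\mathbb P(\Omega_n)\ge1/2$ and $\mathbb P(\chi_{\mathbf j}=-1,\Omega_n)\ge p/4$.

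*Construction 4: exponent $\theta/2$ in (ii), for $k<\infty$.* Let $p=c_0n^{-\theta/2}$, and let the $\eta_{\mathbf i}$ be i.i.d. Bernoulli$(p)$. Attach independent fair signs to the cubes of a uniformly shifted grid of side $n$. Let $\chi_{\mathbf i}$ be $\eta_{\mathbf i}$ times the sign of its cube.

As in Construction 3, $\alpha_{1,k}(t)=0$ for $t\ge n$. Any $k+1$ sites can be coupled with i.i.d. ones so that they agree unless two of their $\eta_{\mathbf i}$ equal $1$. Thus $\alpha_{1,k}(t)\le3(k+1)^2p^2$ for all $t$.

At most $2^d$ cubes meet $\mathcal I_n$. They are all negative with probability at least $2^{-2^d}$. This event implies $\Omega_n$ and is independent of $\eta_{\mathbf j}$, which gives both bounds in (ii). □

**Lower bounds in Theorems 3.1 and 3.2.** For $l\ge0$, let $e_l$ be the function $\cos(\pi l\,\cdot)$ normalized in $E$. Integration by parts shows that $(e_l)$ is an orthonormal basis of $E$, and that

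$$Ge_l=g_le_l,\qquad g_l=\frac{\pi^2l^2}{1+\pi^2l^2}.$$

For $l\ge1$, put $v_l=(e_{2l-1}+e_{2l-2})/\sqrt2$ and $u_l=(e_{2l-1}-e_{2l-2})/\sqrt2$. Then $Gv_l=x_lv_l+y_lu_l$, where $x_l=(g_{2l-1}+g_{2l-2})/2$ and $y_l=(g_{2l-1}-g_{2l-2})/2$ lie in $(0,1)$.

Take independent marker fields $(\chi_{\mathbf il})_{\mathbf i}$, $l\ge1$, with parameters $p_l$, whose coefficients $\alpha_{1,k}(t)$ add up to at most $At^{-\theta}$. Take i.i.d. fair signs $\xi_{\mathbf il},\tilde\xi_{\mathbf il}$ independent of them. Let $\sigma_l=c_1r^l$ with $c_1>0$ small, and $\delta_l=\sigma_l^3y_l$. For $\omega\in\{-1,1\}^{\mathbb N}$, define

$$X_{\mathbf i}=\sum_l\sigma_l\big(\xi_{\mathbf il}v_l+|\chi_{\mathbf il}|\tilde\xi_{\mathbf il}u_l\big),\qquad \epsilon_{\mathbf i}=\sum_l\delta_l\tilde\xi_{\mathbf il}\big(\omega_l\chi_{\mathbf il}+1-|\chi_{\mathbf il}|\big),$$

$$\beta=-\sum_l\omega_l\sigma_l^2x_lv_l,\qquad\gamma=\sum_l\omega_l\sigma_l^2\,Dv_l .$$

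The components along the $v_l$ cancel in the total slope, so $b=\sum_l\omega_l\sigma_l^2y_lu_l\ne0$.

We check that this model belongs to $\mathcal P_k$ when $c_1$ is small enough.

- The variables $X_{\mathbf i}$ and $\epsilon_{\mathbf i}$ are centered and bounded by $M$, and their joint law does not depend on $\mathbf i$. Given $X_{\mathbf i}$, the coefficients of the $\delta_l$ in $\epsilon_{\mathbf i}$ are independent fair signs. Indeed, $X_{\mathbf i}$ does not involve the sign of $\chi_{\mathbf il}$, and it does not involve $\tilde\xi_{\mathbf il}$ when $\chi_{\mathbf il}=0$. So Assumption 3.1 holds.
- The operator $\Gamma$ has eigenvectors $v_l,u_l$ with eigenvalues $\sigma_l^2,p_l\sigma_l^2$. It is injective and satisfies Assumption 3.3. Since $D$ is onto, $\Gamma''$ is injective too.
- We have $\|\Gamma^{-1/2}\beta\|^2\le\sum_l\sigma_l^2\le R^2$. Also $\gamma=D\Gamma^{1/2}\sum_l\omega_l\sigma_lv_l$. Hence $|\langle\gamma,f\rangle_F|\le R\|(\Gamma'')^{1/2}f\|_F$ for all $f\in F$, which is the source condition on $\gamma$.
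- Assumption 3.4 follows from (F2).

If the marker fields are stationary, so is the model. If they have free signs, the argument of the first item applies to all sites at once. The noise is then i.i.d. and independent of the field of curves, and the law of the field $(X_{\mathbf i},\epsilon_{\mathbf i})$ does not depend on $\omega$.

The regression and the response are

$$Y^*_{\mathbf i}=\sum_l\omega_l\delta_l|\chi_{\mathbf il}|\tilde\xi_{\mathbf il},\qquad Y_{\mathbf i}=\sum_l\delta_l\tilde\xi_{\mathbf il}\big(2\omega_l\mathbf 1_{\chi_{\mathbf il}=1}+\mathbf 1_{\chi_{\mathbf il}=0}\big).$$

Let $\omega^l$ be $\omega$ with its $l$-th sign reversed, and let $\Omega_n^l$ be the event $\Omega_n$ of the $l$-th marker field. On $\Omega_n^l$, the data are the same under $\omega$ and $\omega^l$. If moreover $\chi_{\mathbf jl}\ne0$, the two values of $Y^*_{\mathbf j}$ differ by $2\delta_l$. The risk $\mathrm{Risk}_n(\omega)$ of any predictor therefore satisfies

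$$\mathrm{Risk}_n(\omega)+\mathrm{Risk}_n(\omega^l)\ge2\delta_l^2\,\mathbb P(\chi_{\mathbf jl}\ne0,\Omega_n^l).\tag{13}$$

Similarly, the two slopes are at squared $\Gamma$-distance $4\delta_l^2p_l$. So the two risks of any estimator add up to at least $2\delta_l^2p_l\,\mathbb P(\Omega_n^l)$.

Take the first marker field from Lemma 4.3 with $A'=A$, and let the others consist of i.i.d. fair signs. As $\delta_1$ does not depend on $n$, part (i) gives the lower bound in Theorem 3.1. Part (ii) gives the lower bounds over $\mathcal S_k$ in Theorem 3.2, and $\mathcal S_k\subset\mathcal P_k$. □

**Proof of Theorem 3.3.** Let $c'_l$ be the constant of Lemma 4.3 for $A'=2^{-l}A$. Choose $n_1<n_2<\cdots$ so large that the lemma applies at $n_l$ and $\varepsilon_{n_l}\le c'_l\delta_l^2/l$. As the $l$-th marker field, use the one given by part (i) for $n_l$ and $\mathbf j_{n_l}$. This fixes the law of the field $(X_{\mathbf i},\epsilon_{\mathbf i})$.

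Given a sequence of predictors, (13) shows that the set

$$\{\omega:\ \mathrm{Risk}_{n_l}(\omega)\ge l\,\varepsilon_{n_l}n_l^{-a_k}\}$$

has measure at least $1/2$ under fair coin tossing. By Fatou's lemma, some $\omega$ belongs to infinitely many of these sets. □

### 4.3. The remaining statements

**Proof of Corollary 3.1.** By Theorem 3.1, and Theorem 3.3 with $\varepsilon_n=1/\log(n+1)$, such predictors exist if and only if $a_k\ge d/2$. The two cases are read from the table. □

**Proof of Corollary 3.2.** The condition implies Assumption 3.4 for $k=2$ with constant $3^\kappa A$, which gives the upper bound. The field of Construction 2 satisfies the condition, by the bound $3\ell^2p^3$. So does the field of Construction 3(i), whose coefficient between $S$ and $S'$ is at most $p|S|\mathbf 1_{\operatorname{dist}(S,S')<L}$. The lower bound then follows from (F2) and (13). □

**Proof of Proposition 3.1.** Let $\gamma=0$, and replace both $H_Q$ and $H$ by $I$ in Sections 2 and 4.1. Now $\|w\|=\|b\|\le MR\le R_0$, so (3) holds, and (4) holds up to constants. By (5) with $S=B_\mu^{1/2}$, Lemma 4.1 holds with $V(\mu)\log n$ in place of $V(\mu)$.

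In the proof of Lemma 4.2 we have $U=0$. No restriction on $\|T\|_2$ is needed, and the last term of (6) disappears. By (9), the first term of (6) is needed only when $\hat\mu=\rho$. It can therefore be replaced by $\rho^2\langle B_\rho b,x\rangle^2$, whose mean at $X$ is at most

$$\rho^2R^2\|\Gamma^{1/2}(\Gamma+\rho I)^{-1}\Gamma^{1/2}\|_\infty^2\le\rho^2R^2.$$

Up to a factor $C\log n$, the arguments for (11) and (12) now bound the risk by $\rho^2+V(\rho)/\rho$ for $k=1$, and by $\rho^2+V(\rho)+n^{-\theta}\rho^{-2}$ for $2\le k<\infty$. For $k=\infty$, (F1) and $\mathbb E\|h\|_\Gamma^2\le C\,\mathbb E\Psi(\tilde X)$ give $\rho^2+V(\rho)+n^{-\theta}$. In each case take $\rho^2=n^{-a_k^0}$.

If $\beta=0$, apply the same argument to $X'$ in $F$. The eigenvalues of $\Gamma''$ are at most those of $\Gamma$. □

**Proof of Proposition 3.2.** Let $\Gamma_n,\Delta_n$ be the empirical moments of [2], and put

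$$W_n=I-\Gamma_nD^*(D\Gamma_nD^*+\phi_nI)^{-1}D,\qquad \tilde W_n=D-D\Gamma_n(\Gamma_n+\phi_nI)^{-1}.$$

The estimators of [2] are

$$\hat\beta_n=(W_n\Gamma_n+\psi_nI)^{-1}W_n\Delta_n,\qquad\hat\gamma_n=(\tilde W_n\Gamma_nD^*+\psi_nI)^{-1}\tilde W_n\Delta_n .$$

Let the curves be i.i.d., equal to each of $\pm c_1e_l$ with probability $(1-r)r^l/2$, $l\ge0$. Take $\beta=c_2e_1$, $\gamma=0$ and $\epsilon=0$. For small $c_1>0$ and then small $c_2>0$, this model is in $\mathcal P_\infty$.

Here $\Gamma_ne_1=\nu_ne_1$ and $\Delta_n=\tilde\nu_n\beta$, where $\nu_n$ and $\tilde\nu_n$ converge almost surely to the same positive limit. We have $D^*De_1=g_1e_1$, and

$$W_ne_1=\frac{\phi_n}{g_1\nu_n+\phi_n}\,e_1,\qquad\tilde W_ne_1=\frac{\phi_n}{\nu_n+\phi_n}\,De_1 .$$

With $t_n=\psi_n/\phi_n$, it follows that

$$\langle\hat\beta_n,X_{\mathbf j}\rangle_E+\langle\hat\gamma_n,X'_{\mathbf j}\rangle_F=\Big\{\frac{\tilde\nu_n}{\nu_n(1+g_1t_n)+\psi_n}+\frac{g_1\tilde\nu_n}{\nu_n(g_1+t_n)+\psi_n}\Big\}Y_{\mathbf j}^* .$$

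The factor in braces tends to $2$ almost surely and is independent of $X_{\mathbf j}$. By Fatou's lemma, the lower limit of the risk is at least $\|\beta\|_\Gamma^2>0$. □
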